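# The Oil Searching Problem in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drilling rig moves among $n$ locations in a metric space, paying for distance and for depth, until it strikes oil. McGregor, Onak, and Panigrahy compared a searcher that knows nothing about the depths with an adversary that knows them up to a permutation, and showed that the best ratio is $\Theta(\log n)$ when travel is free. When travel has a cost, the natural adversary owns a complete map of the oil, and is unsure only which symmetry of the space aligns the map with the ground. It can fit its whole route to the shape of the deposits. How much is such a map worth?

We answer this question, up to one logarithmic factor, for every finite metric space and every group of isometries. If $\Lambda$ is the sum of $\log(2|O|)$ over the orbits $O$ of the group, the best ratio lies between $\Omega(\Lambda)$ and $O(\Lambda\log n)$. It is $\Theta(\Lambda)$ for trees, for fractional powers of metrics, and for toroidal grids of any dimension under translations. In particular, every vertex-transitive graph has one strategy that is within $O(\log^2 n)$ of optimal for all maps at once. The strategy uses a Lévy-like flight that can be defined on any finite metric space. The analysis also shows that the inverse-square Lévy walk on a grid is $O(\log^2 n)$-competitive for every target set, and that no symmetric random walk has a better guarantee.

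## 1 Introduction

Suppose that a company has one rig and $n$ possible drilling locations joined by roads. It pays for every mile driven and every foot drilled, and it knows nothing about where the oil lies. A competitor has a perfect geological map, but does not know where on the map it is standing. Should the company expect to spend much more than the competitor? The same question faces an animal foraging in unfamiliar terrain, or a hiker lost in a forest whose shape she may or may not know.

McGregor, Onak, and Panigrahy [1] introduced this comparison and named the resulting ratio the *cost of obliviousness*. In their problem travel is free, so a map says only how many sources lie at each depth. Once travel is charged, a map says far more. The oil may form stripes, clusters, or a fractal, and these call for different routes. On an $m\times m$ torus, for example, spiralling outwards loses a factor $\Omega(m)$ when the oil lies along a line, while sampling uniformly random locations loses a factor $\Omega(m)$ when it lies at one point. We show that all of this geometric information is worth at most one further factor of $O(\log n)$, in every network.

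**Search Games:** For a single source and free travel, the cost of obliviousness is $\Theta(\log n)$ [1]. Closely related results are due to Kirkpatrick [2] and, for restarting randomized algorithms, to Luby, Sinclair, and Zuckerman [3]. Symmetric trees are treated in [1] and by Kirkpatrick and Zilles [4]. Langetepe and Kübel [5] compare escape paths in the plane with a restricted class of partially informed paths. We know of no earlier bound for general networks. Describing a player's ignorance by a group of isometries is familiar from rendezvous search [6]. Benchmarks that know the input up to relabelling also appear in query complexity [7, 8]. When the distribution of the oil is given, computing a good route is a submodular orienteering problem; see [9]. Our searcher is given no distribution.

**Lévy walks:** Random walks whose step lengths follow an inverse-square law have long been proposed as efficient foraging strategies [10]. Guinard and Korman [11] proved that on the continuous two-dimensional torus of area $n$, such a walk finds every *connected* target within a factor $O(\log^3 n)$ of a searcher that knows the target's shape. Stromieri, Natale, and Korman [12] obtained polylogarithmic bounds in three dimensions for targets such as convex bodies. These results estimate the optimal search time by a geometric parameter, such as diameter or surface area. Our argument never estimates the optimum, which is why it applies to all targets.

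**The Problem:** A *field* is a metric space $(X,d)$ with $n\ge2$ points and a base $o\in X$. A *map* is a function $h:X\to\{1,2,\ldots\}\cup\{\infty\}$ that is finite somewhere. The rig starts at $o$. Moving from $x$ to $y$ costs $d(x,y)$, and deepening the well at the current location from $b$ to $b'$ costs $b'-b$. Oil is struck when the well at some $x$ reaches depth $h(x)$. Nothing else is observed, so a *strategy* $\mathcal A$ is a random sequence of moves and drillings. Let $\mathrm{cost}(\mathcal A,h)$ be its expected payment until the first strike, where a run that never strikes pays $\infty$.

Let $G$ be a group of isometries of $X$. The true map is $h\circ g$ for a uniformly random $g\in G$. Both players know the field and $G$. The adversary also knows $h$, and neither player knows $g$. The cost of obliviousness is

$$\rho(X,G)=\inf_{\mathcal S}\ \sup_h\ \frac{E_g[\mathrm{cost}(\mathcal S,h\circ g)]}{\inf_{\mathcal A}E_g[\mathrm{cost}(\mathcal A,h\circ g)]}.$$

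Up to a factor of 2, the single-source problem of [1] is the case in which all distances are 1 and $G$ contains all permutations. We write $\log$ for the binary logarithm and put $\Lambda=\sum_O\log(2|O|)$, where $O$ ranges over the orbits of $G$.

**Our Contributions:** We prove that for every field and every group, with absolute constants,

$$\Omega(\Lambda)\ \le\ \rho(X,G)\ \le\ O(\Lambda\log n).$$

The lower bound (Section 2) is a simple adaptation of an argument in [1]. The upper bound (Theorem 12) is our main result, and it also holds if both players are judged by their worst $g$. We remove the factor $\log n$ for all trees and all fractional powers of metrics (Corollary 13), and for toroidal grids (Theorem 14). We do not know whether it can always be removed.

Section 3 constructs the flight that underlies our strategy and makes no use of symmetry. It shows that any random search of bounded cost can be imitated on all maps simultaneously, at $O(\log^2 n)$ times the cost, by a searcher that is told only the expected spending at each location (Theorem 7). Section 4 derives the main theorem. In Appendix A we treat grids, and show that the worst-case ratio of the inverse-square walk over all target sets is $\Theta(\log^2 n)$ in every fixed dimension (Theorem 15).

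## 2 Warm-up: A lower bound in every field

We first put strategies into a convenient form. A *plan with budget $B$* is a sequence of wells $(x_1,b_1),\ldots,(x_s,b_s)$, with distinct locations and positive depths, such that

$$\sum_{i=1}^s\big(d(x_{i-1},x_i)+b_i\big)\le B,\qquad x_0=o.$$

It *strikes* $h$ if $b_i\ge h(x_i)$ for some $i$.

**Fact 1.** *For every deterministic strategy and every $B$, some plan with budget $B$ strikes all maps on which the strategy pays at most $B$.*

*Proof.* Run the strategy, reporting no oil, until it has paid $B$. List its wells in order of first visit, with their final depths, and apply the triangle inequality. □

The next proof applies the idea of [1, Theorem 5] to all orbits at once.

**Theorem 2.** *For every field and every group, $\rho(X,G)\ge\Lambda/64$.*

*Proof.* Let $B$ be a power of two with $B\ge n\max\{1,\mathrm{diam}(X)\}$. For each orbit $O$ and each integer $0\le j\le\log|O|$, let $h_{O,j}$ have depth $B/2^j$ at $\lceil|O|/2^j\rceil$ locations of $O$, and no oil elsewhere. This gives $M\ge\Lambda/2$ maps. The adversary can drill random locations of $O$ to depth $B/2^j$. Each trial costs at most $2B/2^j$ and succeeds with probability at least $2^{-j}$, so its expected cost is at most $2B$.

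A well of depth $b$ in $O$ can strike $h_{O,j}\circ g$ only if $2^{-j}\le b/B$, and then does so with probability at most $2^{1-j}$. These probabilities sum to at most $4b/B$. Hence a plan with budget $BM/8$ strikes a random one of the $M$ maps with probability at most $1/2$. By Fact 1, every strategy has expected cost at least $BM/16$ on one of them. □

**Remark:** The upper bound that we are going to prove fails for two sources, because the first source can tell the adversary where it is. Take the $n$-cycle and its rotations, with oil at depth 1 at vertex $0$ and at depth $n$ at a vertex $a\ne0$. The adversary finds both at cost $O(n)$. For random $a$, an oblivious searcher must drill $\Omega(n)$ wells of depth $n$ in expectation.

## 3 Searching when locations are drawn from a distribution

In this section $Y\subseteq X$ is a set of locations and $\mu$ is a positive probability distribution on $Y$. We design a search that competes with every adversary whose wells are spread roughly according to $\mu$, however they are correlated. Write $\langle u\rangle=\sum_x\mu(x)u(x)$.

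### 3.1 A flight on an arbitrary metric space

For $\lambda\ge0$ and $x,y\in Y$, let

$$Z_\lambda(x)=\sum_{z\in Y}\mu(z)e^{-\lambda d(x,z)},\qquad K_\lambda(x,y)=\frac{\mu(y)e^{-\lambda d(x,y)}}{Z_\lambda(x)}.$$

The kernel $K_\lambda$ is the exponential mechanism of McSherry and Talwar [13]. We superpose all of its scales. For $x\neq y$, put

$$c(x,y)=\int_0^\infty\big(\mu(x)K_\lambda(x,y)+\mu(y)K_\lambda(y,x)\big)\,d\lambda,$$

which is finite because $Z_\lambda(x)\ge\mu(x)$. The *flight* is the continuous-time Markov chain that jumps from $x$ to $y$ at rate $c(x,y)/\mu(x)$. Since $c$ is symmetric, the flight is reversible with stationary distribution $\mu$. Let $\mathcal L$ be its generator. The *energy* of a function $u:Y\to\mathbb R$ is

$$\mathcal E(u)=-\langle u\,\mathcal Lu\rangle=\frac12\sum_{x\ne y}c(x,y)(u(x)-u(y))^2=\int_0^\infty\langle a_\lambda\rangle\,d\lambda,$$

where $a_\lambda(x)=\sum_zK_\lambda(x,z)(u(x)-u(z))^2$.

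The flight is cheap because the costs of its scales telescope, much as they do in the tree embedding of Fakcharoenphol, Rao, and Talwar [14].

**Lemma 3.** *Started from $\mu$, the flight travels an expected distance $2H(\mu)\le2\ln|Y|$ per unit time, where $H(\mu)=\sum_x\mu(x)\ln(1/\mu(x))$.*

*Proof.* We have $\sum_yK_\lambda(x,y)d(x,y)=-\frac{\partial}{\partial\lambda}\ln Z_\lambda(x)$. As $\lambda$ goes from $0$ to $\infty$, $Z_\lambda(x)$ goes from $1$ to $\mu(x)$. Hence $\sum_{x\ne y}c(x,y)d(x,y)=2H(\mu)$. □

The flight may almost never make a particular move of the adversary. Its energy controls that move nonetheless. Related bounds for heavy-tailed walks on groups are known as pointwise pseudo-Poincaré inequalities [15].

**Lemma 4.** *If $\lambda d(x,y)\le1$, then $(u(x)-u(y))^2\le15\,(a_\lambda(x)+a_\lambda(y))$.*

*Proof.* Replacing $x$ by $y$ changes each of $e^{-\lambda d(x,z)}$ and $Z_\lambda(x)$ by a factor of at most $e$. Thus $K_\lambda(x,z)\le e^2K_\lambda(y,z)$. Average the inequality

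$$(u(x)-u(y))^2\le2(u(x)-u(z))^2+2(u(y)-u(z))^2$$

over $z\sim K_\lambda(x,\cdot)$, and use $2e^2<15$. □

We pass from one move to a whole route by chaining, in the manner of Dudley [16]. A *skeleton* is a finite rooted tree whose nodes are placed at points of $Y$ and whose edges carry labels. Each label has the form $2^j$ with $j\in\mathbb Z$, and is at least the distance between the ends of its edge. Labels strictly decrease along every path from the root.

A random skeleton has *weight at most $W$* if there are numbers $N_r\ge0$ with $\sum_r rN_r\le W$ such that, for all $x$ and $r$, the expected number of ends of label-$r$ edges placed at $x$ is at most $N_r\mu(x)$.

**Lemma 5.** *Let $y_0$ be the root of a random skeleton of weight at most $W$. For every function $u$,*

$$E\Big[\max_y\,(u(y)-u(y_0))^2\Big]\le30\,W\,\mathcal E(u),$$

*where $y$ ranges over the nodes.*

*Proof.* Let $\mathcal E_r=\int_{1/(2r)}^{1/r}\langle a_\lambda\rangle\,d\lambda$, so that $\sum_r\mathcal E_r=\mathcal E(u)$. Let $D_r$ be the sum of the squared differences of $u$ across the edges with label $r$. Lemma 4 gives $E[D_r]\le15N_r\langle a_\lambda\rangle$ for every $\lambda\le1/r$. Averaging over $\lambda\in[1/(2r),1/r]$ yields $E[D_r]\le30\,rN_r\mathcal E_r$.

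A path from the root uses each label at most once, so $|u(y)-u(y_0)|\le\sum_r\sqrt{D_r}$ for every node $y$. By the Minkowski and Cauchy–Schwarz inequalities,

$$E\Big[\Big(\sum_r\sqrt{D_r}\Big)^2\Big]\le\Big(\sum_r\sqrt{30\,rN_r\mathcal E_r}\Big)^2\le30\,W\,\mathcal E(u).\qquad\square$$

### 3.2 Comparing the flight with the adversary

Algorithm 1 adds drilling to the flight. Its depths $B,B/2,B/3,\ldots$ follow the hyperbolic profile of [1, 2].

> **Algorithm 1:** For sweeping $Y$ with distribution $\mu$, depth $B$, and duration $t$.
> 1. Move from $o$ to a location drawn from $\mu$.
> 2. Follow the flight for an independent exponential time of mean $t$. Meanwhile, for each $j=1,\ldots,|Y|$, run an independent Poisson clock of rate $1/t$. Whenever clock $j$ rings, drill the current location to depth $B/j$.
> 3. Return to $o$.

The rig's location has law $\mu$ throughout Step 2, and each clock rings once in expectation. By Lemma 3, the expected cost of a complete sweep is at most

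$$2\langle d(o,\cdot)\rangle+2t\ln|Y|+B(1+\ln|Y|).\tag{1}$$

Given a map $h$, let $V(x)=\min\{|Y|,\lfloor B/h(x)\rfloor\}$. While at $x$, the sweep strikes at rate $V(x)/t$.

The next lemma is the central step. We apply Lemma 5 to the sweep's own success probability, viewed as a function of its starting point. If the sweep rarely succeeds, this function has low energy, and so the adversary rarely reaches a place where it is large. Identity (2) below is the usual link between hitting probabilities and energy; see [17].

**Lemma 6.** *Fix a map $h$. Consider a random set of wells in $Y$, together with a random skeleton that has a node at each of them. Suppose that*

1. *the law of the root is at most $\kappa\mu$;*
2. *the skeleton has weight at most $\kappa t$;*
3. *for each $x$, a well of depth at least $h(x)$ is at $x$ with probability at most $\kappa\mu(x)V(x)$.*

*If the wells strike $h$ with probability $p$, then Algorithm 1 strikes $h$ with probability at least $p/(90\kappa)$.*

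*Proof.* Let $u(x)$ be the probability that Step 2 strikes when started at $x$. The sweep succeeds with probability $\langle u\rangle$. At $x$ it strikes at rate $V(x)/t$ and ends at rate $1/t$, so conditioning on the first event gives

$$t\,\mathcal Lu+V(1-u)-u=0.$$

Multiply by $1-u$ and average. Since $\langle\mathcal Lu\rangle=0$, we obtain

$$\langle u\rangle=\langle u^2\rangle+t\,\mathcal E(u)+\langle V(1-u)^2\rangle.\tag{2}$$

Suppose that one of the given wells strikes at $y$. The numbers $u(y_0)$, $u(y)-u(y_0)$, and $1-u(y)$ sum to 1, so their squares sum to at least $1/3$. Therefore

$$\frac13\,\mathbf 1[\text{some well strikes}]\le u(y_0)^2+\max_y(u(y)-u(y_0))^2+\sum_{x:\text{ a well strikes at }x}(1-u(x))^2.$$

Taking expectations and using the three hypotheses, Lemma 5, and (2), we get

$$p/3\le\kappa\langle u^2\rangle+30\kappa t\,\mathcal E(u)+\kappa\langle V(1-u)^2\rangle\le30\kappa\langle u\rangle.\qquad\square$$

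### 3.3 An algorithm that knows only the adversary's spending

Define the *effort* of a random plan at $x$ to be the expected cost of arriving at $x$ and drilling there:

$$f(x)=E\Big[\sum_{i\ge1:\,x_i=x}\big(d(x_{i-1},x_i)+b_i\big)\Big].$$

These $n$ numbers do not record which locations are visited together, or how the spending is divided between travel and drilling.

**Theorem 7.** *Consider a random plan with budget $B$ and effort $f$ in any field. There is a search, determined by the field, $B$, and $f$, that has expected cost $O(B\log^2 n)$ and the following property. For every map, if the plan strikes with probability $p$, then the search strikes with probability $\Omega(p)$.*

*Proof.* Round $B$ up to a power of two. Let $Y$ be the ball of radius $B$ around $o$, and let $\mu$ be proportional to $f/B+\mathbf 1_o+1/|Y|$ on $Y$. This function has sum at most 3, so it is at most $3\mu$. Run Algorithm 1 with $t=B\log(2n)$. The cost bound follows from (1).

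To apply Lemma 6 we build a skeleton on the indices $0,\ldots,s$ of the plan, with root $0$ placed at $o$. Lay out consecutive half-open intervals $J_1,\ldots,J_s$ in $[0,B)$, where $J_i$ has length $d(x_{i-1},x_i)+b_i$. Choose $\xi$ uniformly from $[0,B)$. Put $I_{2B}=\{0\}$, and for $r=B,B/2,\ldots$ put

$$I_r=\{0\}\cup\{i:\ J_i\text{ meets }\xi+r\mathbb Z\}.$$

These sets increase and eventually contain every index. Join each $i\in I_r\setminus I_{2r}$ to the largest $i'<i$ in $I_{2r}$, by an edge with label $2r$.

For $r<B$, the interval $J_{i'+1}\cup\cdots\cup J_i$ misses $\xi+2r\mathbb Z$. It therefore has length at most $2r$, so $d(x_{i'},x_i)\le2r$. It also contains at most one point of $\xi+r\mathbb Z$, so $i'$ has at most one child with this label. Both conclusions hold for $r=B$ too, since all intervals lie in $[0,B)$. Thus we have a skeleton whose edges with label $2r$ form a matching on $I_r$. The expected number of their ends at $x$ is at most

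$$\mathbf 1_o(x)+\min\{1,f(x)/r\}\le3\mu(x)\min\{|Y|,B/r\}.$$

The weight is at most $6\sum_{r\le B}\min\{r|Y|,B\}\le6B(\log|Y|+3)\le18t$.

A well can strike at $x$ only if $h(x)\le B$, and then does so with probability at most $\min\{1,f(x)/h(x)\}\le6\mu(x)V(x)$. Since $\mu(o)\ge1/3$, Lemma 6 applies with $\kappa=18$. □

## 4 Generalizing to an arbitrary group of symmetries

Our searcher is not told where the adversary drills. However, an adversary that does not know $g$ loses nothing when its plan is moved by a random element of $G$. We choose this element so that the wells acquire a known distribution concentrated near the base.

### 4.1 A strategy when the adversary's budget is known

The geometry enters through one parameter. Let $P(S,r)$ be the largest size of a subset of $S$ whose pairwise distances all exceed $r$. Say that a nonempty set has *length at most $\ell$* if its points can be ordered so that consecutive distances sum to at most $\ell$. Let $\tau(Y)$ be the least $\tau\ge1$ such that

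$$\int_0^\infty(P(S,r)-1)\,dr\le\tau\ell$$

whenever $S\subseteq Y$ has length at most $\ell$.

**Lemma 8.** *If $S\subseteq Y$ has length at most $\ell$, then for any $y_0\in S$ there is a skeleton on $S$, rooted at $y_0$, whose labels sum to at most $4\tau(Y)\ell$.*

*Proof.* Let $r$ range over the powers of two. Put $S_r=\{y_0\}$ for $r\ge\mathrm{diam}(S)$. Going downwards, extend $S_r$ to a maximal set $S_{r/2}\subseteq S$ whose pairwise distances exceed $r/2$. By the maximality of $S_r$, each new point is within distance $r$ of a point of $S_r$. Join the two by an edge with label $r$. The labels sum to at most $\sum_r r(P(S,r/2)-1)\le4\int_0^\infty(P(S,r)-1)\,dr$. □

The proof of the following estimates is in Appendix B. The *aspect ratio* of $Y$ is its largest distance divided by its smallest nonzero distance, or 1 if $|Y|=1$.

**Lemma 9.** *(a) If $Y$ has aspect ratio $\Delta$, then $\tau(Y)\le1+\ln\min\{|Y|,\Delta\}$. (b) If $d=d_0^\alpha$ for a metric $d_0$ and some $0<\alpha<1$, then $\tau(Y)\le1/(1-\alpha)$. (c) If $X$ is a set of vertices of a weighted tree with the path metric, then $\tau(O)=1$ for every orbit $O$.*

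Fix $\eta=10^{-5}$. A *$B$-round of overhead $R$* is a random finite search that starts and ends at $o$ and has two properties. First, its expected cost when run to completion is at most $RB$. Second, there is a distribution $\pi_B$ on $G$ such that, for every map $h$ and every plan $A$ with budget $B$,

$$\Pr[\text{the round strikes }h]\ \ge\ \eta\Big(\Pr_{\gamma\sim\pi_B}[A\text{ strikes }h\circ\gamma]-\frac14\Big).\tag{3}$$

The slack of $1/4$ is needed only in Appendix A. Let $\Lambda^*=\sum_O\tau(O)\log(2|O|)$.

> **Algorithm 2:** For competing with all plans of budget $B$.
>
> For each orbit $O$ that has a point within distance $B$ of $o$, independently:
> 1. Let $\mu_O(x)$ be proportional to $e^{-d(o,x)/B}$ on $O$.
> 2. Run Algorithm 1 on $O$ with distribution $\mu_O$, depth $B$, and duration $\tau(O)B$.

**Lemma 10.** *Algorithm 2 is a $B$-round of overhead $O(\Lambda^*)$.*

*Proof.* For a swept orbit, the normalizer $Z=\sum_{x\in O}e^{-d(o,x)/B}$ is at least $1/e$. Hence

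$$\langle d(o,\cdot)\rangle=B\big(H(\mu_O)-\ln Z\big)\le B(\ln|O|+1),$$

and (1) gives the bound on the overhead.

Let $\pi_B(\gamma)$ be proportional to $e^{-d(o,\gamma o)/B}$. We claim that if $x\in O$ and $d(o,x)\le B$, then the law of $\gamma x$ is at most $e^2\mu_O$. Indeed, let $\pi'(\gamma)$ be proportional to $e^{-d(o,\gamma x)/B}$. Every point of $O$ is the image of $x$ under equally many group elements, so $\gamma x$ has law exactly $\mu_O$ under $\pi'$. Since $d(\gamma o,\gamma x)\le B$, the weights defining $\pi_B$ and $\pi'$ differ by a factor of at most $e$, and so do their sums. This proves the claim.

Now fix $h$ and $A$. The plan strikes $h\circ\gamma$ exactly when the moved wells $(\gamma x_i,b_i)$ strike $h$. Let $p$ be the probability of this event, and let $p_O$ be the probability that a moved well strikes in $O$. Then $\sum_Op_O\ge p$.

Consider an orbit $O$ that contains wells of $A$. Their locations are within distance $B$ of $o$, and they form a set of length at most $B$. Take the skeleton of Lemma 8 on this set and move it by $\gamma$. Each node has law at most $e^2\mu_O$, so the weight is at most $8e^2\tau(O)B$. For any $x\in O$, at most $\min\{|O|,\lfloor B/h(x)\rfloor\}=V(x)$ of these wells have depth at least $h(x)$, and each is moved to $x$ with probability at most $e^2\mu_O(x)$.

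Lemma 6, with $\kappa=8e^2$, now shows that the sweep of $O$ strikes with probability at least $2\eta p_O$. The sweeps are independent, so one of them strikes with probability at least $1-e^{-2\eta p}\ge\eta p$. □

### 4.2 Extending to an algorithm that does not know the budget

Some placements of the map may be much harder than others. Since (3) holds for each placement separately, doubling the budget handles all of them.

> **Algorithm 3:** For finding oil with no knowledge of the map.
>
> For $B=1,2,4,\ldots$, run $\lceil6/\eta\rceil$ independent $B$-rounds. Stop at the first strike.

**Lemma 11.** *Let $\mathcal S$ be Algorithm 3, run with rounds of overhead $R$. For every map $h$ and every strategy $\mathcal A$,*

$$E_g[\mathrm{cost}(\mathcal S,h\circ g)]\le O(R)\cdot E_g[\mathrm{cost}(\mathcal A,h\circ g)].$$

*The same holds with $\max_g$ in place of $E_g$ on both sides.*

*Proof.* Let $T(g)\ge1$ be the random amount that $\mathcal A$ pays on $h\circ g$. Let $F_B(g)=\Pr[T(g\gamma)>B]$, where the probability is over $\gamma\sim\pi_B$ and the coins of $\mathcal A$. Apply (3) to the map $h\circ g$ and the plans given by Fact 1, and average over the coins. If $F_B(g)\le1/2$, each $B$-round strikes $h\circ g$ with probability at least $\eta/4$. Phase $B$ of Algorithm 3 then strikes with probability at least $3/4$.

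Define

$$\beta(g)=1+\sum_{B=1,2,4,\ldots}B\cdot\mathbf 1[F_B(g)>1/2].$$

The phases with $B\le\beta(g)$ have total expected cost $O(R\beta(g))$. Every later phase has $F_B(g)\le1/2$. From then on, the bound on the cost of a phase doubles each time, while the probability of reaching it falls by a factor of at least 4. Thus $\mathrm{cost}(\mathcal S,h\circ g)=O(R\beta(g))$.

If $g$ is uniform, then so is $g\gamma$. By Markov's inequality,

$$E_g[\beta(g)]\le1+2\sum_BB\,\Pr[T(g)>B]\le1+4E[T(g)]\le5E[T(g)],$$

which proves the first statement. For the second, let $v=\max_g\mathrm{cost}(\mathcal A,h\circ g)$. Then $F_B(g)\le1/2$ for all $g$ whenever $B\ge2v$, so $\beta(g)\le1+4v\le5v$. □

Lemmas 9(a), 10, and 11, together with Theorem 2, give our main result.

**Theorem 12.** *For every field and every group $G$ of isometries there is a strategy $\mathcal S$, depending on $G$ only through its orbits, such that for every map $h$ and every strategy $\mathcal A$,*

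$$E_g[\mathrm{cost}(\mathcal S,h\circ g)]\le O(\Lambda^*)\cdot E_g[\mathrm{cost}(\mathcal A,h\circ g)].$$

*The same holds with $\max_g$ in place of $E_g$ on both sides. In particular,*

$$\frac1{64}\sum_O\log(2|O|)\ \le\ \rho(X,G)\ \le\ O\Big(\sum_O\log^2(2|O|)\Big).$$

Substituting the other bounds of Lemma 9 gives sharper results.

**Corollary 13.** *If the field is a tree metric, or is the $\alpha$-th power of a metric for a fixed $0<\alpha<1$, then $\rho(X,G)=\Theta(\Lambda)$ for every $G$. If the field is a connected unweighted graph of diameter $D$ and $G$ is transitive, then $\rho(X,G)=O(\log n\cdot\log(2D))$.*

**Remark:** In the tree model of [1, Appendix A] the oil lies on the edges. To cover that model, give each edge a location joined to its upper end by a road of length $1/2$, and let drilling there stand for advancing along the edge. An exploration of total length $B$, rounded down to integer depths and visited depth-first, becomes a plan with budget $4B$. Conversely, the rig can be simulated in the tree at no extra cost. The proof of Lemma 11 uses the adversary only through its plans, so a symmetric tree with degrees $d_1,\ldots,d_k$ has ratio $O(\sum_i\log(2d_1\cdots d_i))$. For a binary tree this is $O(k^2)$, whereas [1, Theorem 23] gives $O(4^k)$. Symmetric trees were studied further in [4], and we claim no priority for this special case.

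## A Extension to Finding Oil in Grids

In this appendix $X=\mathbb Z_m^k$ is the toroidal grid, with $m\ge2$, $n=m^k$, and $o=0$. We write $\|x-y\|$ for the graph distance.

### A.1 A tight bound

On a grid we can save a logarithm by replacing the flight with random straight lines. The second-moment estimate below is a discrete relative of the energy argument for random projections; see [18].

**Theorem 14.** *If $G$ contains the translations of $\mathbb Z_m^k$, then $\rho(X,G)=\Theta(\log n)$, with constants independent of $m$ and $k$.*

*Proof.* By Theorem 2 and Lemma 11, it suffices to construct a $B$-round of overhead $O(\log n)$ for each integer $B\ge1$.

*The round.* Let $M=\min\{m,4B\}$. Choose $a$ uniformly from $\{0,\ldots,M-1\}^k$, and let $Q=\{0,\ldots,M-1\}^k-a$. This box contains $o$. We regard it as a small torus $\mathbb Z_M^k$. Put

$$L=\ln(eM),\qquad N=\lceil4LB/M\rceil,\qquad t=NM\in[4LB,8LB].$$

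A *line* is the trajectory $X_s=\lfloor\xi+sv\rfloor$ for $0\le s\le M$. Here $\xi$ is uniform in $(\mathbb R/M\mathbb Z)^k$, and $v\in\mathbb R^k$ is independent of $\xi$ with density $2^{-k}e^{-\|v\|_1}$. The rig follows $N$ independent lines in $Q$ and returns to $o$. While on a line it drills to depth $B/j$ at rate $1/t$, for each $j=1,\ldots,n$.

A line makes $kM$ unit steps in expectation. In expectation $k$ of them wrap around $Q$, at a cost of at most $M$ each. Each transfer between lines, or to or from $o$, costs at most $kM$. Thus the expected travel is $O(kt)=O(B\log n)$. The expected drilling is at most $B(1+\ln n)$.

*The adversary's strikes.* Let $\pi_B$ be the law of the translation by a uniform point $z$ of the random box $Q$. Fix a map $h$ and a plan with budget $B$. Its route is a lattice path with at most $B$ steps. If $M<m$, the route translated by $z$ leaves $Q$ with probability at most $B/M=1/4$, by a union bound over the coordinates. If $M=m$, it never leaves.

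Fix $Q$. Let $Z$ be the set of $z\in Q$ for which the translated route stays in $Q$ and strikes, and let $p=|Z|/|Q|$. We will show that the round strikes with probability at least $p/9$. Averaging over $Q$ then gives (3).

For each $z\in Z$ choose one striking well, and let $\sigma(y)$ count the $z$ whose chosen well is at $y$. The average of $\sigma$ over $Q$ is $p$. Each well of the plan contributes at most once to $\sigma(y)$, so

$$\sigma(y)\le V(y):=\min\{n,\lfloor B/h(y)\rfloor\}\le B.$$

The point $X_s$ is uniform in $Q$. It is independent of the increment $X_{s+r}-X_s=\lfloor U+rv\rfloor$, where the fractional part $U$ of $\xi+sv$ is uniform and independent of $v$. Let $\nu_r$ be the law of this increment. By the form of the density of $v$, shifting the argument of $\nu_r$ by a distance of at most $r$ changes its value by a factor of at most $e$.

Cut the route into at most $1+B/r$ pieces of length at most $r$. In each piece, replace the wells by one representative, and then sum over all translations of the small torus. For every $x\in Q$ and $0<r\le M$ this gives

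$$\sum_y\sigma(y)\nu_r(y-x)\le e(1+B/r)\le5eB/r.$$

Consequently $E[\sigma(X_s)\sigma(X_{s+r})]\le p\min\{B,5eB/r\}$.

*The second moment.* Run the round to completion. At $y$, drillings of depth at least $h(y)$ occur at rate $V(y)/t$. Give each of them the score $\sigma(y)/V(y)\le1$, and let $S$ be the total score. Conditioned on a line, its score has mean $t^{-1}\int_0^M\sigma(X_s)\,ds$, and variance at most this mean. Hence $E[S]=p$. Since the lines are independent,

$$\mathrm{Var}[S]\le N\Big(\frac{Mp}{t}+\frac{2Mp}{t^2}\int_0^M\min\{B,5eB/r\}\,dr\Big)\le p+\frac{10eBL}{t}\,p\le8p.$$

For $p>0$, the Cauchy–Schwarz inequality gives $\Pr[S>0]\ge p^2/(p^2+8p)\ge p/9$. □

### A.2 Lévy walks

Now fix $k$ and ignore drilling. A searcher starts at an unknown, uniformly random point and looks for a nonempty target $S\subseteq\mathbb Z_m^k$. Let $\mathrm{OPT}(S)$ be the least expected distance travelled by a searcher that knows $S$, has a compass, and notices the target at every vertex it passes.

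The *inverse-square walk* makes independent jumps $w\ne0$ with probability proportional to $\|w\|^{-k-1}$. A jump length $\ell\le m/2$ therefore has probability of order $\ell^{-2}$. The walk pays $\|w\|$ for a jump, and it notices the target only at its starting point and where it lands.

**Theorem 15.** *For fixed $k$, the inverse-square walk finds every target $S$ after an expected distance $O(\log^2 n)\cdot\mathrm{OPT}(S)$. Conversely, for every jump distribution that is invariant under $w\mapsto-w$, there is a target on which the corresponding walk has ratio $\Omega(\log^2 n)$.*

*Proof.* Take $\mu$ uniform. Since $\sum_ye^{-\lambda\|y\|}=\Omega(\min\{m,1/\lambda\}^k)$, the flight makes the jump $w$ at rate

$$O\Big(\int_0^\infty e^{-\lambda\|w\|}(m^{-k}+\lambda^k)\,d\lambda\Big)\le C\|w\|^{-k-1},$$

where $C$ depends only on $k$. Run the inverse-square walk in continuous time with rates $C\|w\|^{-k-1}$. Its energy dominates that of the flight, and it travels an expected distance $O(\log n)$ per unit time.

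Let $\phi(x)$ be the expected time this walk needs to hit $S$ from $x$. We have $\phi=0$ on $S$, and the walk's generator applied to $\phi$ equals $-1$ elsewhere. Thus the walk's energy of $\phi$ is $\langle\phi\rangle$, and $\mathcal E(\phi)\le\langle\phi\rangle$. By Wald's identity and Lemma 9(a), it suffices to prove that $\langle\phi\rangle=O(\tau)\cdot\mathrm{OPT}(S)$, where $\tau=\tau(X)$.

We use Maz'ya's truncation method [19]. For $r=2^j$ with $j\in\mathbb Z$, let $\phi_r=\min\{(\phi-r)_+,r\}$. These are nondecreasing functions of $\phi$ that sum to $\phi$, so $\sum_r\mathcal E(\phi_r)\le\mathcal E(\phi)$.

Fix any lattice route, and let $T$ be the distance it travels from a uniform start $z$ until it meets $S$. Put $\epsilon=1/960$. If $\phi(z)\ge2r$ and $T\le\epsilon r/\tau$, then $\phi_r$ drops from $r$ to $0$ within the first $\epsilon r/\tau$ steps. By Lemma 8, this uniformly translated part of the route has a skeleton, rooted at $z$, of weight at most $8\epsilon r$. Lemma 5 and Markov's inequality give

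$$\Pr[\phi(z)\ge2r]\le\Pr[T>\epsilon r/\tau]+240\,\epsilon\,\mathcal E(\phi_r)/r.$$

Multiplying by $2r$ and summing over $r$ yields $\langle\phi\rangle\le4\tau E[T]/\epsilon+\langle\phi\rangle/2$. This proves the upper bound.

For the converse, take $S=\{x:x_1=0\}$, so that $\mathrm{OPT}(S)\le m$. We may assume that the walk of the first coordinate is irreducible, as otherwise the expected cost is infinite. Its nontrivial eigenvalues are $1-\psi_j$, where $\psi_j=E[1-\cos(2\pi jw_1/m)]$ and $0<j<m$.

The eigentime identity [17] states that, for an irreducible reversible chain, the expected number of steps from one stationary state to an independent one is the sum of $1/(1-\theta)$ over the nontrivial eigenvalues $\theta$. By translation invariance, our walk therefore makes $\sum_j1/\psi_j$ jumps in expectation before it hits $S$. From $\sum_{j\ge1}(1-\cos j\theta)/j^2\le\pi|\theta|/2$ we get $\sum_j\psi_j/j^2\le\pi^2E\|w\|/m$. By Wald's identity and Cauchy–Schwarz, the expected distance is

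$$E\|w\|\cdot\sum_{j=1}^{m-1}\frac1{\psi_j}\ \ge\ \frac m{\pi^2}\Big(\sum_{j=1}^{m-1}\frac1j\Big)^2\ \ge\ \frac{m\ln^2m}{\pi^2}.\qquad\square$$

## B Omitted Proofs

*Proof (of Lemma 9).* Let $S\subseteq Y$ be ordered so that the consecutive distances are $\ell_1,\ell_2,\ldots$, with sum $\ell>0$.

(a) Let $\delta$ and $D$ be the smallest nonzero distance and the largest distance in $Y$. Following the order of $S$ through a subset whose distances exceed $r$ shows that

$$P(S,r)-1\le\min\{|Y|,\ \ell/\delta,\ \ell/r\}.$$

Moreover $P(S,r)=1$ for $r\ge\min\{\ell,D\}$. Splitting the integral at $\ell/|Y|$ bounds it by $\ell(1+\ln|Y|)$. Splitting it at $\delta$ bounds it by $\ell(1+\ln(D/\delta))$.

(b) Suppose that two points of $S$ are more than $r$ apart. By the triangle inequality for $d_0$, the steps between them satisfy $\sum_i(\ell_i/r)^{1/\alpha}>1$. Their sum is still at least 1 if each term is capped at 1. Hence

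$$P(S,r)-1\le\sum_i\min\{1,(\ell_i/r)^{1/\alpha}\},$$

and the integral of the right side is $\ell/(1-\alpha)$.

(c) Let $D$ be the diameter of $O$, and let $z$ be the midpoint of the tree path between two points $p,q\in O$ at distance $D$. Every $x\in O$ satisfies $d(x,z)+D/2=\max\{d(x,p),d(x,q)\}\le D$, so $d(x,z)\le D/2$. Since $G$ is transitive on $O$, every $x\in O$ is at distance $D$ from some point of $O$. This forces $d(x,z)=D/2$.

Points of a tree that are equidistant from a fixed point form an ultrametric space. Every positive power of an ultrametric is a metric, so (b) applies to $O$ for every $\alpha\in(0,1)$. Letting $\alpha\to0$ gives $\tau(O)=1$. □
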